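# Sharp Error Floors for Ternary Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic ternary momentum (Bar et al., 2026) trains integer parameters with ternary gradients and a ternary optimizer state. Its non-convex guarantee requires exact gradient signs and no clipping, and leaves an error floor of order $\Lambda/(1-\beta)^2$ at every learning rate $\eta$. Here $\beta$ is the momentum coefficient and $\Lambda$ is the sum of the element-wise smoothness constants. We prove a stronger guarantee for the same algorithm that allows both clipping and noisy gradients. With exact signs, the worst-case floor is $\Theta(H+\eta\Lambda/(1-\beta))$, where $H$ is the sum of the curvature bounds along the coordinate axes and can be $d$ times smaller than $\Lambda$. At $\eta=1$ we determine the worst-case floor over $\Lambda$-smooth losses exactly. With vanishing learning rates the floor is $H/2$, which no method with integer iterates can improve. We also extend the convex guarantee to non-separable losses, and remove its dependence on the horizon for separable ones.

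## 1 Introduction

When parameters are stored as integers, an update cannot be made small. It can only be made rare. Optimization therefore stalls at a positive error, and the size of this floor is the main question for the theory of quantized training.

Bar et al. (2026) introduced an optimizer in which the gradient and the momentum are also ternary. For an element-wise $\boldsymbol L$-smooth loss with $\Lambda=\|\boldsymbol L\|_1$ and initial gap $\Delta$, their Theorem 2 gives, at learning rate one,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\theta_{t-1})\|_1\le\frac{\Delta}{(1-\beta)T}+\frac{(1+5\beta)\Lambda}{2(1-\beta)^2}.\tag{1}$$

Their extension to other learning rates has the same floor. Both results assume exact signs and unbounded integers, so they do not cover ternary parameters. On bounded domains, their guarantee is restricted to separable convex losses.

We keep the algorithm unchanged and make the following contributions.

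**Non-Convex Guarantees with Clipping and Noise.** Our main result, Theorem 2, holds on every integer box and for stochastic gradients. In the setting of (1), it is smaller for every $T$ and $\beta$, and its floor is $\frac{(1+\beta)\Lambda}{2(1-\beta)}$. For $\beta=0.9$, this replaces $275\Lambda$ by $9.5\Lambda$.

**Matching Lower Bounds.** This floor is attained. For general learning rates, our floor is tight up to a universal constant, jointly in $\eta$, $\beta$ and both curvature parameters (Theorem 3).

**An Optimal Floor under Decaying Learning Rates.** For schedules such as $0.75/t$, used in the experiments of Bar et al., the floor drops to $H/2$ for every $\beta$ (Theorem 4). For a convex quadratic, this is half the trace of the Hessian.

**Convex Guarantees.** For separable losses, we remove the factor $\log^2(dT)$ (Theorem 1). Without separability, we prove a last-iterate bound whose floor is within a factor of two of the best possible for sign-based methods (Theorem 4 and Proposition 1).

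## 2 Related Work

**Training with Quantized Parameters.** Li et al. (2017) derived error floors for stochastic rounding. Ashbrock & Powell (2020) and Wilson et al. (2025) analyze random lattice updates without momentum. Their updates use gradient magnitudes, and their bounds involve the global smoothness constant. Nikdan et al. (2026) feed the rounding error into a momentum buffer. Kim & Yun (2026) observe, under a second-order approximation, that the one-step cost of independent rounding depends on the diagonal of the Hessian. None of these analyses covers a ternary momentum state, for which Bar et al. (2026) give the best guarantees we know of.

**Sign-Based Optimization.** Element-wise smoothness and $\ell_1$ stationarity come from Bernstein et al. (2018). See Balles et al. (2020) for the underlying geometry and Tao et al. (2026) for tight bounds on SignSGD. Those methods can shrink a real-valued step, which is impossible here. Proposition 1 adapts the idea behind the counterexamples of Karimireddy et al. (2019) to the lattice.

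**Proof Techniques.** The fact that random masks replace global curvature by curvature along the axes is familiar from coordinate descent (Nesterov, 2012; Richtárik & Takáč, 2016). Our potential function generalizes the loss at the extrapolated iterate, a standard device for heavy-ball methods (Ghadimi et al., 2015). Its limiting form tracks the inner product of gradient and momentum, as Bar et al. do. Theorem 1 refines their observation that a long overshoot requires a long run without a momentum refresh.

## 3 Background and Problem Setup

**Ternary Momentum.** Let $\mathcal X=\mathbb Z^d\cap[r_{\min},r_{\max}]^d$, where $r_{\min}<r_{\max}$ are integers or infinite, and let $R=r_{\max}-r_{\min}$. Fix $\beta\in(0,1)$ and $\eta_t\in(0,1]$.

> **Algorithm 1** (Bar et al., 2026). Start from $\theta_0\in\mathcal X$ and $m_0=0$. For $t=1,2,\dots$:
>
> 1. Obtain a ternary gradient $\tilde g_t\in\{-1,0,1\}^d$ at $\theta_{t-1}$.
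> 2. Set $m_t=e^{(m)}_t\odot m_{t-1}+(1-e^{(m)}_t)\odot\tilde g_t$, where $e^{(m)}_{t,i}\sim\mathrm{Bernoulli}(\beta)$.
> 3. Set $\theta_t=\mathrm{clamp}_{[r_{\min},r_{\max}]}(\theta_{t-1}-e^{(\theta)}_t\odot m_t)$, where $e^{(\theta)}_{t,i}\sim\mathrm{Bernoulli}(\eta_t)$.

Each mask entry is independent of everything drawn before it. For a constant learning rate $\eta$, put

$$\kappa=\frac{\eta\beta}{1-\beta}.$$

**Gradient Information.** Write $g_t=\nabla\mathcal L(\theta_{t-1})$. The oracle has *error $\nu$* if

$$\mathbb E\big[\|g_t\|_1-g_t\cdot\tilde g_t\ \big|\ \text{steps }1,\dots,t-1\big]\le\nu\quad\text{for all }t.$$

Exact signs, $\tilde g_t=\operatorname{sign}(g_t)$, have error zero. Suppose instead that $\tilde g_t=\operatorname{sign}(g_t+\zeta_t)$, where conditionally on the past $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|_1\le\nu$. Then the oracle has error $\nu$. Indeed, a coordinate with $g_{t,i}>0$ contributes at most $2\max\{-\zeta_{t,i},0\}$, whose mean is $\mathbb E|\zeta_{t,i}|$, and negative coordinates are symmetric.

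**Stationarity.** On $\mathcal X$ we use the $\ell_1$ norm of the projected gradient,

$$\chi(\theta)=\sum_{i=1}^d|\partial_i\mathcal L(\theta)|\cdot\mathbf 1\big\{\theta_i-\operatorname{sign}\partial_i\mathcal L(\theta)\in[r_{\min},r_{\max}]\big\}.$$

It vanishes exactly when $\theta$ is first-order stationary for the box constraint. Without clipping, $\chi(\theta)=\|\nabla\mathcal L(\theta)\|_1$.

## 4 Theoretical Analysis

All proofs appear in Appendix A. We use two measures of curvature.

**Definition 1.** *A differentiable $\mathcal L:\mathbb R^d\to\mathbb R$ is $(\boldsymbol h,\boldsymbol L)$-smooth, with $0\le h_i\le L_i$, if for all $x,w\in\mathbb R^d$,*

$$|\mathcal L(x+w)-\mathcal L(x)-\nabla\mathcal L(x)\cdot w|\le\frac12\sum_{i=1}^dL_iw_i^2,$$

*and the left side is at most $h_iw_i^2/2$ whenever $w$ is supported on coordinate $i$. We write $H=\|\boldsymbol h\|_1$ and $\Lambda=\|\boldsymbol L\|_1$.*

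The first condition is the element-wise smoothness assumed by Bar et al. It implies the second with $\boldsymbol h=\boldsymbol L$, so Definition 1 adds no restriction. The two sums can be far apart: $\frac12(\sum_i\theta_i)^2$ admits $H=d$ but requires $\Lambda\ge d^2$. Every loss below is $(\boldsymbol h,\boldsymbol L)$-smooth.

### 4.1 Separable, Convex and Smooth Objectives

**Theorem 1.** *Let $\mathcal L(\theta)=\sum_i\mathcal L_i(\theta_i)$ be convex, $R<\infty$ and $\delta\in(0,1)$. Run Algorithm 1 with exact signs and $\eta_t=\eta$. Suppose that*

$$T\ge\left\lceil\frac{\log(4d/\delta)}{\log(1/\beta)}\right\rceil+T_1,\qquad T_1=\begin{cases}R&\text{if }\eta=1,\\(2R+8\log(4d/\delta))/\eta&\text{otherwise.}\end{cases}$$

*Then, with probability at least $1-\delta$,*

$$\mathcal L(\theta_T)-\min_{[r_{\min},r_{\max}]^d}\mathcal L\le\Lambda+\frac{33\Lambda+16\|\boldsymbol L\|_\infty\log^2(2/\delta)}{\log^2(1+1/\kappa)}.$$

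At $\eta=1$ the denominator is $\log^2(1/\beta)$, and the earlier bound is $\frac12\Lambda\lceil\log(dT/\delta)/\log(1/\beta)\rceil^2$. Theorem 1 removes the logarithms of $d$ and $T$ from the error. The confidence term is multiplied only by the largest smoothness constant.

### 4.2 Non-Convex Smooth Objectives

The next theorem is our main result.

**Theorem 2.** *Let $\mathcal L\ge\mathcal L^\star$ on $\mathbb R^d$ and $\Delta=\mathcal L(\theta_0)-\mathcal L^\star$. Run Algorithm 1 on any domain $\mathcal X$, with $\eta_t=\eta$ and an oracle of error $\nu$. For every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\chi(\theta_{t-1})\le\frac{\Delta+\kappa^2\Lambda}{\eta T}+\nu+B+\rho,$$

*where*

$$B=\frac{1-\eta}2H+\Big(\frac\eta2+\kappa\Big)\Lambda,\qquad\rho=4\min\Big\{\kappa\Lambda,\sqrt{\kappa(1-\eta)H\Lambda}\Big\}.$$

*In particular, $B+\rho\le\frac H2+\frac{5\eta\Lambda}{1-\beta}$.*

For $\eta=1$ and $\nu=0$ we have $\rho=0$, and the bound becomes

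$$\frac\Delta T+\frac{\beta^2\Lambda}{(1-\beta)^2T}+\frac{(1+\beta)\Lambda}{2(1-\beta)}.$$

The last two terms sum to at most $\frac{(1+\beta^2)\Lambda}{2(1-\beta)^2}$, so this improves (1) already at $T=1$.

The learning rate can also be tuned. Let $\Delta>0$, $T\ge1/(1-\beta)$ and $\eta=\min\{1,\sqrt{(1-\beta)\Delta/(\Lambda T)}\}$. Then $\kappa^2/(\eta T)\le\kappa$, and substitution gives

$$\frac1T\sum_{t=1}^T\mathbb E\chi(\theta_{t-1})\le\frac H2+\nu+\frac\Delta T+7\sqrt{\frac{\Delta\Lambda}{(1-\beta)T}}.\tag{2}$$

The constant $1/2$ is optimal. Following Bar et al., consider $Q(\theta)=\frac12\sum_iL_i(\theta_i-\frac12)^2$, for which $H=\Lambda$. If $r_{\min}\le0$ and $r_{\max}\ge1$, every point of $\mathcal X$ has $\chi\ge H/2$.

To assess the other terms, let $\mathcal E(H,\Lambda,\eta,\beta)$ be the supremum of

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\theta_{t-1})\|_1$$

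for Algorithm 1 with exact signs, no clipping and $\eta_t=\eta$. The supremum is over all dimensions, starting points and lower-bounded losses with $\|\boldsymbol h\|_1\le H$ and $\|\boldsymbol L\|_1\le\Lambda$.

**Theorem 3.** *Let $\eta\in(0,1]$ and $\beta\in(0,1)$.*

*(a) For the loss $Q$ and $\theta_0=0$, the average above converges to $(\frac12+\kappa)\Lambda=B$.*

*(b) There is a universal $c>0$ such that, for all $0<H\le\Lambda$,*

$$\max\Big\{\frac H2,\ \frac{c\,\eta\Lambda}{1-\beta}\Big\}\le\mathcal E(H,\Lambda,\eta,\beta)\le\frac H2+\frac{5\eta\Lambda}{1-\beta}.$$

Part (a) and Theorem 2 determine the floor in the setting of (1) exactly:

$$\mathcal E(\Lambda,\Lambda,1,\beta)=\frac{(1+\beta)\Lambda}{2(1-\beta)}.$$

They also give $\mathcal E(\Lambda,\Lambda,\eta,\beta)=(1+o(1))(\frac12+\kappa)\Lambda$ as $\kappa\to0$ or $\kappa\to\infty$. Part (b) shows that the cost of momentum is governed by $\Lambda$ even when $H$ is negligible.

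### 4.3 Learning Rate Schedules and General Convex Objectives

**Theorem 4.** *Run Algorithm 1 with any schedule and an oracle of error $\nu$. Define*

$$\varepsilon_t=\frac{(1-\eta_t)H+\eta_t\Lambda}2+\nu+\beta^t\|\nabla\mathcal L(\theta_0)\|_1+2\Lambda\sum_{k=1}^{t-1}\beta^{t-k}\sqrt{\eta_k}.$$

*(a) If $\inf_{\mathcal X}\mathcal L>-\infty$, then*

$$\frac{\sum_{t\le T}\eta_t\,\mathbb E\chi(\theta_{t-1})}{\sum_{t\le T}\eta_t}\le\frac{\mathcal L(\theta_0)-\inf_{\mathcal X}\mathcal L+\sum_{t\le T}\eta_t\varepsilon_t}{\sum_{t\le T}\eta_t}.$$

*(b) If $\mathcal L$ is convex and $R<\infty$, then $D_t=\mathbb E\mathcal L(\theta_t)-\min_{[r_{\min},r_{\max}]^d}\mathcal L$ satisfies*

$$D_T\le D_0\prod_{t=1}^T\Big(1-\frac{\eta_t}R\Big)+\sum_{t=1}^T\eta_t\varepsilon_t\prod_{k=t+1}^T\Big(1-\frac{\eta_k}R\Big).$$

*If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, the two right-hand sides converge to $H/2+\nu$ and $R(H/2+\nu)$, respectively.*

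For ternary parameters and exact signs, the limiting expected suboptimality of the last iterate is therefore at most $H$ on every smooth convex loss. Unlike Theorem 1, part (b) has a floor that grows with $R$. This is necessary.

**Proposition 1.** *Let $R<\infty$ and $0<\gamma<H/4$. Consider any method that observes only exact gradient signs at points of $\mathcal X$ and returns a point of $\mathcal X$. In dimension two, there is a convex quadratic with $\|\boldsymbol h\|_1=H$ on which its expected suboptimality is at least $\gamma R$.*

## 5 Conclusion, Future Work and Limitations

We showed that ternary momentum has non-convex guarantees on the bounded domains for which it was designed. With exact signs, its worst-case floor consists of a rounding term $H/2$, which is unavoidable, and a term of order $\eta\Lambda/(1-\beta)$, which a decaying learning rate removes.

For general $\eta<1$ we determine the floor only up to a universal constant. The lower bounds in Theorem 3 use an unbounded domain, and a narrow box may reduce the cost of momentum. We do not claim that the dependence on $\nu$ is optimal. Finally, the worst-case floor grows with $\beta$, so explaining the empirical benefit of momentum will require more specific assumptions.

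## References

J. Ashbrock and A. M. Powell. Stochastic Markov gradient descent and training low-bit neural networks. arXiv:2008.11117, 2020.

L. Balles, F. Pedregosa, and N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.

N. Bar, A. Attia, M. Moshkovitz, and D. Di Castro. Ternary momentum for quantized training. *Transactions on Machine Learning Research*, 2026.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

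S. Kim and S. Yun. Discrete weight updates for extreme low-bit training without master weights. arXiv:2612.18371, 2026.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.

Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2), 2012.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

P. Richtárik and M. Takáč. Parallel coordinate descent methods for big data optimization. *Mathematical Programming*, 156, 2016.

H. Tao, D. Yu, and L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.

P. Wilson, F. Zanasi, and G. Constantinides. Convergence for discrete parameter update schemes. arXiv:2512.04051, 2025.

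## A Proofs of Section 4

### A.1 Proof of Theorem 1

By separability, the coordinates evolve independently. For coordinate $i$, call step $t$ a *move* if $e^{(\theta)}_{t,i}=1$ and a *refresh* if $e^{(m)}_{t,i}=0$.

**Step (i): the initial phase.** Let $G_i$ be the event that, by time $T$, at least $R$ moves occur after the first refresh. The first refresh comes later than $\lceil\log(4d/\delta)/\log(1/\beta)\rceil$ with probability at most $\delta/(4d)$. If $\eta=1$, the remaining steps contain $R$ moves. Otherwise their number of moves is binomial with mean $\mu\ge2R+8\log(4d/\delta)$. By the Chernoff bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}\le\delta/(4d)$. Hence $\Pr(\bigcap_iG_i)\ge1-\delta/2$.

If $\mathcal L_i'$ has no zero in $[r_{\min},r_{\max}]$, its sign is constant. On $G_i$ the coordinate then reaches the minimizing endpoint and stays there, and we set $K_i=0$. Otherwise, let $[a_-,a_+]$ be the set of zeros in that interval, and set $K_i=\mathbf 1_{G_i}\lceil\operatorname{dist}(\theta_{T,i},[a_-,a_+])\rceil$. The $K_i$ are independent. On $\bigcap_iG_i$, smoothness bounds the suboptimality by $\frac12\sum_iL_iK_i^2$.

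**Step (ii): the last overshoot.** Extend the masks independently to all integer times, and number the moves up to time $T$ backwards as $1,2,\dots$. Call a move *stale* if there is no refresh after the preceding move, up to and including its own step. The gaps between moves are independent geometric variables. Thus moves are stale independently, each with probability

$$q=\sum_{n\ge1}\eta(1-\eta)^{n-1}\beta^n=\frac\kappa{1+\kappa}.$$

Suppose that $K_i\ge k\ge2$ and $\theta_{T,i}>a_+$. On $G_i$ the coordinate cannot have stayed above $a_+$ throughout, since $R$ moves to the left would have brought it to $r_{\min}$. Consider its last crossing into $(a_+,\infty)$. It lands within distance one of $a_+$ with momentum $-1$, and all later gradient signs are $+1$. Subsequent moves therefore go right, or are clipped, until the first move that is not stale. From that move on, they go left.

Let $n\ge0$ be the number of these leftward moves. At least $n+k-1$ stale moves precede them. So moves $n+1,\dots,2n+k-1$ are stale, and move $n$ is not stale if $n\ge1$. The case $\theta_{T,i}<a_-$ forces the same event on the masks. Therefore

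$$\Pr(K_i\ge k)\le q^{k-1}+\sum_{n\ge1}(1-q)q^{n+k-1}\le2q^{k-1}.$$

**Step (iii): summing over coordinates.** Put $\omega=\log(1/q)$. By the tail bound, we can couple the $K_i$ with independent standard exponentials $X_i$ so that $K_i\le1+(\log2+X_i)/\omega$. Then

$$\frac12\sum_iL_iK_i^2\le\Lambda+\omega^{-2}\Big(\Lambda+2\sum_iL_iX_i^2\Big).$$

Write $X_i=\|Z_i\|_2^2/2$ with independent standard Gaussians $Z_i\in\mathbb R^2$. The function $F(Z)=(\sum_iL_iX_i^2)^{1/4}$ is a seminorm with Lipschitz constant at most $C=\|\boldsymbol L\|_\infty^{1/4}/\sqrt2$, and $\mathbb EF\le(2\Lambda)^{1/4}$. Gaussian concentration states that $\Pr(F>\mathbb EF+Cs)\le e^{-s^2/2}$ for $C$-Lipschitz $F$ and $s>0$ (Boucheron et al., 2013, Theorem 5.6). Using $(x+y)^4\le8(x^4+y^4)$, with probability at least $1-\delta/2$,

$$\sum_iL_iX_i^2\le16\Lambda+8\|\boldsymbol L\|_\infty\log^2(2/\delta).$$

A union bound with Step (i) completes the proof. $\square$

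### A.2 Proof of Theorem 2

We use three elementary lemmas, proved in Appendix A.6. The first two are standard facts. Write $\|w\|_{\boldsymbol L}^2=\sum_iL_iw_i^2$.

**Lemma 1.** *For all $x,y$, we have $\|\nabla\mathcal L(y)-\nabla\mathcal L(x)\|_1\le\sqrt\Lambda\,\|y-x\|_{\boldsymbol L}\le\Lambda\|y-x\|_\infty$.*

**Lemma 2.** *If $X$ has finite support and independent coordinates, then $|\mathbb E\mathcal L(X)-\mathcal L(\mathbb EX)|\le\frac12\sum_ih_i\operatorname{Var}X_i$.*

**Lemma 3.** *Let $\hat m_t=\theta_{t-1}-\mathrm{clamp}(\theta_{t-1}-m_t)$. Then $\theta_t=\theta_{t-1}-e_t^{(\theta)}\odot\hat m_t$ and*

$$g_t\cdot(m_t-\hat m_t)\le\|g_t\|_1-\chi(\theta_{t-1}).$$

*Proof of Theorem 2.* Fix $a\in(0,\kappa]$, to be chosen at the end. For $x\in\mathbb R^d$ and $m\in[-1,1]^d$, define

$$S(x,m)=\frac{\mathcal L(x-am)-\mathcal L(x)}a=-\int_0^1\nabla\mathcal L(x-sam)\cdot m\,ds,$$

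$$\Phi(x,m)=\mathcal L(x)+\kappa S(x,m)=\frac\kappa a\mathcal L(x-am)-\Big(\frac\kappa a-1\Big)\mathcal L(x).$$

Fix $t$, and abbreviate $\theta=\theta_{t-1}$, $m=m_{t-1}$ and $g=g_t$.

**Step (i): the parameter mask.** Condition on everything up to and including $m_t$. Then $\theta_t$ has independent coordinates, mean $\theta'=\theta-\eta\hat m_t$, and coordinate variances at most $\eta(1-\eta)$. Applying Lemma 2 to each of the two terms of $\Phi$ gives

$$\mathbb E\Phi(\theta_t,m_t)\le\Phi(\theta',m_t)+\Big(\frac{2\kappa}a-1\Big)\frac{\eta(1-\eta)}2H.$$

Smoothness gives $\mathcal L(\theta')\le\mathcal L(\theta)-\eta g\cdot\hat m_t+\eta^2\Lambda/2$. Lemma 1 and the integral form of $S$ give $S(\theta',m_t)\le S(\theta,m_t)+\eta\Lambda$. Together,

$$\mathbb E\Phi(\theta_t,m_t)\le\Phi(\theta,m_t)-\eta g\cdot\hat m_t+\eta B+\eta\Big(\frac\kappa a-1\Big)(1-\eta)H.\tag{3}$$

**Step (ii): the momentum mask.** Now condition on everything up to and including $\tilde g_t$. Then $m_t$ has independent coordinates, mean $v=\beta m+(1-\beta)\tilde g_t$, and coordinate variances at most $4\beta(1-\beta)$. Lemma 2 gives

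$$\mathbb ES(\theta,m_t)\le S(\theta,v)+2a\beta(1-\beta)H.$$

The gradient of $S(\theta,\cdot)$ at $u\in[-1,1]^d$ is $-\nabla\mathcal L(\theta-au)$. By Lemma 1, it is within $a\Lambda$ of $-g$ in $\ell_1$. Since $\|v-m\|_\infty\le2(1-\beta)$,

$$S(\theta,v)\le S(\theta,m)-g\cdot(v-m)+2a(1-\beta)\Lambda.$$

The definition of $\kappa$ gives $\kappa(1-\beta)\le\eta$ and $\kappa(v-m)=\eta\beta(\tilde g_t-m)=\eta(\tilde g_t-v)$. Multiplying by $\kappa$ and using $H\le\Lambda$, we obtain

$$\mathbb E\Phi(\theta,m_t)\le\Phi(\theta,m)-\eta g\cdot(\tilde g_t-\mathbb Em_t)+4a\eta\Lambda.\tag{4}$$

**Step (iii): the linear terms.** Combine (3) and (4), and take full expectations. By Lemma 3 and the oracle assumption, the terms containing $g$ sum to

$$\eta\,\mathbb E[g\cdot(m_t-\hat m_t)-g\cdot\tilde g_t]\le\eta\,\mathbb E[\|g\|_1-g\cdot\tilde g_t-\chi(\theta)]\le\eta\nu-\eta\,\mathbb E\chi(\theta).$$

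With $\rho(a)=(\kappa/a-1)(1-\eta)H+4a\Lambda$, this yields

$$\eta\,\mathbb E\chi(\theta_{t-1})\le\mathbb E\Phi(\theta_{t-1},m_{t-1})-\mathbb E\Phi(\theta_t,m_t)+\eta\big(\nu+B+\rho(a)\big).\tag{5}$$

**Step (iv): telescoping.** We have $\Phi(\theta_0,0)=\mathcal L(\theta_0)$. For any $x$ and $m\in[-1,1]^d$, two applications of smoothness give

$$\Phi(x,m)\ge\mathcal L(x)-\kappa\nabla\mathcal L(x)\cdot m-\frac{\kappa a\Lambda}2\ge\mathcal L(x-\kappa m)-\frac{\kappa(\kappa+a)\Lambda}2\ge\mathcal L^\star-\kappa^2\Lambda.$$

Summing (5) proves the claimed bound with $\rho(a)$ in place of $\rho$, for every $a\in(0,\kappa]$.

It remains to choose $a$. Put $A=(1-\eta)H$. If $A\ge\kappa\Lambda$, take $a=\kappa$, so that $\rho(a)=4\kappa\Lambda=\rho$. If $0<A<\kappa\Lambda$, take $a=\frac12\sqrt{\kappa A/\Lambda}\le\kappa$, so that $\rho(a)\le4\sqrt{\kappa A\Lambda}=\rho$. If $A=0$, let $a\downarrow0$. The final assertion follows from $\rho\le4\kappa\Lambda$ and $\eta+\kappa=\eta/(1-\beta)$. $\square$

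### A.3 Proof of Theorem 3

**Part (a).** Fix a coordinate and drop its index. Let $x_t=\theta_t-\frac12$, which is never zero, and let $V_t=x_t^2/2-\kappa x_tm_t$. Averaging over the parameter mask gives

$$\mathbb EV_t=\mathbb E\Big[\tfrac12x_{t-1}^2-(\eta+\kappa)x_{t-1}m_t+\eta\big(\tfrac12+\kappa\big)m_t^2\Big].$$

Given the first $t-1$ steps, $(\eta+\kappa)m_t$ has mean $\kappa m_{t-1}+\eta\operatorname{sign}x_{t-1}$. Also, $\mathbb Em_t^2=1-\beta^t$. Hence

$$\mathbb EV_t-\mathbb EV_{t-1}=-\eta\,\mathbb E|x_{t-1}|+\eta\big(\tfrac12+\kappa\big)(1-\beta^t).$$

The value $|x_t|$ can increase only if $x_t$ has changed sign and there has been no refresh since the last such change. So $|x_T|-\frac12$ is at most the longest run of steps without a refresh up to time $T$. That run has length at least $k$ with probability at most $T\beta^k$, and thus $\mathbb E|V_T|=O(\log^2T)$. Summing the identity gives $\frac1T\sum_t\mathbb E|x_{t-1}|\to\frac12+\kappa$. Multiply by $L_i$ and sum over coordinates.

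**Part (b).** The upper bound is Theorem 2. The lower bound $H/2$ follows from (a), applied with $\|\boldsymbol L\|_1=H$.

Put $\alpha=1-\beta$ and $\lambda=\eta/\alpha$. Multiplying a loss by a positive constant does not change the iterates. It therefore suffices to construct, for every large $n$, a lower-bounded loss with $\|\boldsymbol L\|_1\le2$ and $\|\boldsymbol h\|_1\le2/n$ whose floor is at least a universal multiple of $\lambda$. We start from $\theta_0=0$.

**Step (i): the case $\alpha>1/100$.** Take $d=n$ and $\mathcal L=x^2/2$, where $x=\frac1n\sum_i\theta_i-\frac1{2n}$. Then $L_i=1/n$, $h_i=1/n^2$, and $\|\nabla\mathcal L\|_1=|x|>0$ on $\mathbb Z^n$. Let $\bar m_t$ be the average entry of $m_t$. Conditional Jensen inequalities give

$$\mathbb E|\bar m_t-\beta\bar m_{t-1}|\ge\alpha,\qquad\mathbb E|x_t-x_{t-1}|\ge\eta\,\mathbb E|\bar m_t|.$$

Therefore $\mathbb E[|x_t|+2|x_{t-1}|+|x_{t-2}|]\ge\eta\alpha=\alpha^2\lambda$, and the floor is at least $\lambda/40000$.

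From now on assume $\alpha\le1/100$. We build a nearly flat region between two quadratic walls, in which tiny gradients repeatedly accelerate the iterate into a wall.

**Step (ii): the loss.** Take $d=2n$ and define

$$x=\frac1{n\lambda}\sum_{i\le n}\theta_i,\qquad y=\frac1{n\lambda}\sum_{i>n}\theta_i,\qquad u(\theta)=\begin{cases}-\operatorname{sign}x&\text{if }|x|>2,\\(-1)^{\lfloor y/10\rfloor}&\text{if }|x|\le2.\end{cases}$$

Let $\sigma(\theta)$ have its first $n$ entries equal to $-u(\theta)$ and its other entries equal to $-1$. Choose a smooth $\varphi$ with compact support in $(-\frac12,\frac12)^d$ and $\varphi(0)=1$. Set

$$\mathcal L(\theta)=\frac{\lambda^2}2(|x|-2)_+^2+\epsilon\sum_{p\in\mathbb Z^d}\varphi(\theta-p)\,\sigma(p)\cdot(\theta-p).$$

The first term has $L_i=1/n$ and $h_i=1/n^2$ for $i\le n$, and does not depend on the other coordinates. The sum has disjointly supported terms, so it is bounded and has a bounded Hessian. Thus, for small $\epsilon>0$, the loss is bounded below and has the required smoothness constants.

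At $p\in\mathbb Z^d$ the gradient of the sum is $\sigma(p)$. Every nonzero partial derivative of the first term has the same sign as the corresponding entry of $\sigma(p)$. Hence, on $\mathbb Z^d$,

$$\operatorname{sign}\nabla\mathcal L=\sigma,\qquad\|\nabla\mathcal L\|_1\ge\lambda(|x|-2)_+.\tag{6}$$

**Step (iii): the good event.** Let $u_t=u(\theta_{t-1})$ and $v_t=-\frac1n\sum_{i\le n}m_{t,i}\in[-1,1]$. Define the errors $\xi_t,\xi_t',\xi_t''$ by

$$v_t=\beta v_{t-1}+\alpha u_t+\xi_t,\qquad x_t=x_{t-1}+\alpha v_t+\xi'_t,\qquad y_t=y_{t-1}+\alpha+\xi''_t.$$

Each momentum entry in the second block is $-1$, except that it is still $0$ with probability $\beta^t$. In particular, $y_t$ is nondecreasing. Independence of the masks gives

$$\mathbb E|\xi_t|\le\frac1{\sqrt n},\qquad\mathbb E|\xi_t'|\le\frac1{\lambda\sqrt n},\qquad\mathbb E|\xi_t''|\le\frac1{\lambda\sqrt n}+\alpha\beta^t.$$

Consider a window $I=\{t_0,\dots,t_0+\lceil50/\alpha\rceil\}$. By Markov's inequality, whenever $n$ and $t_0$ exceed thresholds depending only on $\eta$ and $\beta$, with probability at least $1/2$,

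$$\sum_{t\in I}\big(|\xi_t|+|\xi'_t|+|\xi''_t|\big)\le0.001.\tag{7}$$

**Step (iv): an overshoot in every good window.** We claim that (7) forces $|x_t|>2.05$ for some $t\in I$. Suppose not. Then $z_t=x_t+\beta v_t$ satisfies, on $I$,

$$|z_t|\le3.05,\qquad z_t-z_{t-1}=\alpha u_t+\xi_t+\xi_t'.$$

Call the steps with $\lfloor y_{t-1}/10\rfloor=j$ *phase $j$*. Choose an odd $j$ with $y_{t_0}<10j\le y_{t_0}+20$. By (7), phases $j$ and $j+1$ lie in $(t_0,t_0+41/\alpha]$, and each has more than $9/\alpha$ steps. Since $|z_t|\le3.05$, the value $u_t$ cannot be constant on either phase.

In phase $j$, we have $u_t=-1$ unless $x_{t-1}<-2$. At the last step with $x_{t-1}<-2$, we have $z_{t-1}+\alpha u_t<-2+\beta+\alpha=-1$. All remaining steps of the phase have $u_t=-1$. So its final step $t_1$ has $z_{t_1}\le-0.999$, and in particular $x_{t_1}<2$.

In phase $j+1$, we have $u_t=1$ unless $x_{t-1}>2$. Hence there is a first time $\tau>t_1$ with $x_\tau>2$, it lies in this phase, and $u_t=1$ for $t_1<t\le\tau$. Since $z_\tau>1$, we get $\alpha(\tau-t_1)\ge1.998$. Therefore

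$$v_\tau\ge1-2\beta^{\tau-t_1}-0.001\ge1-2e^{-1.998}-0.001>0.7.$$

Let $J=\lfloor1/(5\alpha)\rfloor$, so that $0.19\le\alpha J\le0.2$. Since $v_t-v_{t-1}\ge-2\alpha+\xi_t$, we have $v_{\tau+k}\ge0.29$ for $0\le k\le J$. It follows that

$$x_{\tau+J}\ge2+0.29\cdot0.19-0.001>2.05.$$

As $\tau+J\in I$, this is a contradiction.

**Step (v): averaging.** Assume (7), and pick $t\in I$ with $|x_t|>2.05$. Every $s\in I$ with $|s-t|\le1/(50\alpha)$ has $|x_s|>2.02$. There are at least $1/(50\alpha)$ such times, and $|I|\le51/\alpha$. By (6), the expected average gradient norm on $I$ is at least $\frac12\cdot0.02\lambda/2550$. For a fixed large $n$, this holds for all sufficiently late windows. Partitioning time into windows completes the proof. $\square$

### A.4 Proof of Theorem 4

Let $W_t=\|g_t\|_1-g_t\cdot m_t$. Averaging over the momentum mask gives

$$\mathbb EW_t\le\beta\,\mathbb E[\|g_t\|_1-g_t\cdot m_{t-1}]+(1-\beta)\nu.$$

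For $t=1$ the bracket equals $\|g_1\|_1$. For $t\ge2$ it is at most $W_{t-1}+2\|g_t-g_{t-1}\|_1$. By Lemma 1 and Jensen's inequality,

$$\mathbb E\|g_t-g_{t-1}\|_1\le\big(\Lambda\,\mathbb E\|\theta_{t-1}-\theta_{t-2}\|_{\boldsymbol L}^2\big)^{1/2}\le\Lambda\sqrt{\eta_{t-1}}.$$

Unrolling the recursion yields

$$\mathbb EW_t\le\nu+\beta^t\|g_1\|_1+2\Lambda\sum_{k<t}\beta^{t-k}\sqrt{\eta_k}.$$

Lemma 2, applied conditionally as in Step (i) of Appendix A.2, and smoothness give

$$\mathbb E\mathcal L(\theta_t)\le\mathbb E\mathcal L(\theta_{t-1})-\eta_t\mathbb E[g_t\cdot\hat m_t]+\frac{\eta_t}2\big((1-\eta_t)H+\eta_t\Lambda\big).$$

By Lemma 3, $g_t\cdot\hat m_t\ge\chi(\theta_{t-1})-W_t$. Hence

$$\mathbb E\mathcal L(\theta_t)\le\mathbb E\mathcal L(\theta_{t-1})-\eta_t\mathbb E\chi(\theta_{t-1})+\eta_t\varepsilon_t.\tag{8}$$

Summing (8) proves (a).

For (b), let $\theta^\star$ minimize $\mathcal L$ over the box. A coordinate excluded from $\chi(\theta)$ lies on the boundary and satisfies $\partial_i\mathcal L(\theta)(\theta_i-\theta_i^\star)\le0$. By convexity,

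$$\mathcal L(\theta)-\mathcal L(\theta^\star)\le\nabla\mathcal L(\theta)\cdot(\theta-\theta^\star)\le R\chi(\theta).$$

Thus (8) gives $D_t\le(1-\eta_t/R)D_{t-1}+\eta_t\varepsilon_t$. Since $\eta_t\le1\le R$, this unrolls to (b).

Finally, $\eta_t\to0$ implies $\varepsilon_t\to H/2+\nu$. If also $\sum_t\eta_t=\infty$, then in both bounds the initial term and the weight of each fixed $\varepsilon_t$ tend to zero. The weights sum to $1$ in (a), and to $R(1-\prod_{t\le T}(1-\eta_t/R))\to R$ in (b). The limits follow. $\square$

### A.5 Proof of Proposition 1

Consider the two losses

$$\mathcal L_\pm(\theta)=\frac H4\Big(\theta_1-\theta_2-\frac12\Big)^2\pm\gamma(\theta_1+\theta_2-r_{\min}-r_{\max}).$$

Both are convex, with $h_1=h_2=H/2$. At integer points, each partial derivative of the quadratic term has magnitude at least $H/4>\gamma$. The two losses therefore have identical gradient signs on $\mathcal X$, and the output has the same distribution under both.

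On $\mathcal X$ we have $\frac12(\mathcal L_++\mathcal L_-)\ge H/16$. Each loss takes the value $H/16-\gamma R$ at one of the corners $(r_{\min},r_{\min})$ and $(r_{\max},r_{\max})$. So the two expected suboptimalities average to at least $\gamma R$. $\square$

### A.6 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $E(p,x)=\mathcal L(p)-\mathcal L(x)-\nabla\mathcal L(x)\cdot(p-x)$. For $u\in\mathbb R^d$, put $p_\pm=(x+y\pm u)/2$. Smoothness and the parallelogram law give

$$\begin{aligned}(\nabla\mathcal L(y)-\nabla\mathcal L(x))\cdot u&=E(p_+,x)-E(p_-,x)-E(p_+,y)+E(p_-,y)\\&\le\tfrac12\big(\|y-x\|_{\boldsymbol L}^2+\|u\|_{\boldsymbol L}^2\big).\end{aligned}$$

Replace $u$ by $su$, divide by $s$, and take the infimum over $s>0$. The bound becomes $\|y-x\|_{\boldsymbol L}\|u\|_{\boldsymbol L}$. Now choose $u=\operatorname{sign}(\nabla\mathcal L(y)-\nabla\mathcal L(x))$. $\square$

*Proof of Lemma 2.* Replace the coordinates of $X$ by their means, one at a time. When replacing $X_i$, condition on the other coordinates and expand around $\mathbb EX_i$. The linear term has mean zero by independence. The remainder has expected absolute value at most $\frac12h_i\operatorname{Var}X_i$. Sum over $i$. $\square$

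*Proof of Lemma 3.* Call $i$ *blocked* if $\theta_{t-1,i}-m_{t,i}\notin[r_{\min},r_{\max}]$. Then $\hat m_{t,i}=0$ for blocked $i$, and $\hat m_{t,i}=m_{t,i}$ otherwise. This gives the update formula, and shows that $g_t\cdot(m_t-\hat m_t)$ is the sum of $g_{t,i}m_{t,i}$ over blocked $i$. Such a term is positive only if $m_{t,i}=\operatorname{sign}g_{t,i}$. In that case it equals $|g_{t,i}|$, and coordinate $i$ is excluded from $\chi(\theta_{t-1})$. $\square$
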